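\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{{\mathscr{C}}}
\newcommand{\D}{{\mathscr{D}}}
\newcommand{\F}{{\mathbf{F}}}
\newcommand{\M}{{\mathscr{M}}}
\newcommand{\R}{{\mathbb{R}}}
\renewcommand{\S}{{\mathcal{S}}}
\newcommand{\EPS}{\varepsilon}
\newcommand{\EZ}{{\mathbf{e}_3}}
\newcommand{\GS}{\geqslant}
\newcommand{\LS}{\leqslant}
\newcommand{\MU}{{\mathbf{M}}}
\newcommand{\ONE}{{\boldsymbol{1}}}
\newcommand{\RHO}{\varrho}
\newcommand{\VAL}{{\mathcal{V}}}

\DeclareMathOperator{\DIV}{div}
\DeclareMathOperator{\SPT}{spt}
\DeclareMathOperator{\TRACE}{tr}

\numberwithin{equation}{section}

\title
  [Smooth Loads Without an Optimal $\C^{1,1}$ Truss]
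  {Smooth Loads Without an Optimal Truss of $\C^{1,1}$ Curves\\
   in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
In every dimension $d\GS 3$ we construct a smooth, compactly supported load in
the polar cone of the monotone maps that is the divergence of exactly one
positive semidefinite stress. This stress is H\"older continuous of every order
less than one, but it is not a superposition of curves of finite total curvature
under tension. It follows that the formulation of Michell's problem in terms of
$\C^{1,1}$ curves, due to Bouchitt\'e, Gangbo, and Seppecher, does not always
have a minimizer. A second example, with both tension and compression, shows
that the obstruction can occur away from the support of the load.
\end{abstract}

\maketitle \tableofcontents


\section{Introduction}
\label{S:I}

In one space dimension, the elements of the polar cone of the monotone maps are
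derivatives of nonnegative functions. This fact is used in the Lagrangian theory
of sticky particles; see \cite{NatileSavare}. By slicing the nonnegative
function along its level sets, one writes every such element as a superposition
of loads $\delta_x-\delta_y$ with $x<y$. Each of these is carried by a single
string under tension.

Cavalletti and Westdickenberg \cite{CavallettiWestdickenberg} extended the first
half of this picture to $\R^d$: If a finite vector measure $\F$ with finite
first moment is nonpositive on the monotone maps, then
\begin{equation}
\label{E:CW}
  \F = \DIV\MU
\end{equation}
for a finite measure $\MU$ with values in the positive semidefinite matrices.
Another proof is given in \cite{Ciosmak}. Both proofs obtain $\MU$ from the
Hahn-Banach theorem, and they leave open whether the second half survives. A
curve under unit tension has the stress $\dot\gamma\otimes\dot\gamma\,ds$. Can
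$\MU$ be chosen as a superposition of such stresses, with curves that have a
curvature? If $\F$ consists of finitely many point forces, then finitely many
straight strings suffice \cite{BMMS}.

This question is a special case of an existence problem in structural
optimization. Michell \cite{Michell} asked for the truss of least volume that
carries a given load. In relaxed form, one must find
\begin{equation}
\label{E:MICHELL}
  \VAL(\F) := \inf\big\{ |\sigma|(\R^d) \colon \DIV\sigma=\F \big\},
\end{equation}
where $\sigma$ runs through the finite measures with values in the symmetric
matrices, and the norm of a matrix is the sum of the absolute values of its
eigenvalues. If $\F$ is in the polar cone, then the minimizers of
\eqref{E:MICHELL} are precisely the stresses $\MU$ in \eqref{E:CW}. Bouchitt\'e,
Gangbo, and Seppecher \cite{BGS} showed that $\VAL(\F)$ is the infimum of the
volumes of all trusses carrying $\F$. Since straight bars need not attain this
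infimum, they proposed to look for an optimal truss among the signed measures on
curves of class $\C^{1,1}$, the {\em lines of principal action}. They left open
whether such an optimal truss exists. We refer the reader to
\cite{BolbotowskiBouchitte} for a recent discussion.

We show that the answer to both questions is negative if $d\GS 3$, even for
loads of class $\C^\infty$ with compact support. It remains negative if one
admits all curves of finite total curvature, or all curves whose tangent has a
prescribed modulus of continuity, and if the tension is allowed to vary
arbitrarily along each curve. In Theorem~\ref{T:MAIN} we construct two loads.
The first one is in the polar cone and has a unique optimal stress. For the
second one, the part of the optimal structure that cannot be made of regular
curves has positive distance from the load. In both cases this part contains all
but an arbitrarily small fraction of the volume. Our results say nothing about
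$d=2$, and they do not decide existence for a fixed finite system of point
forces. They do show that finite trusses approaching our examples must bend
without bound; see Corollary~\ref{C:FINITE}.

The proof is based on the following observation. A divergence-free positive
stress in the plane can be read as a one-dimensional gas flow in space-time. In
Lagrangian coordinates such a flow solves the linear equation
$$
  \partial_t^2 X + \partial_m p = 0
  \quad\text{with $p\GS 0$,}
$$
whose force term is again the derivative of a nonnegative function. A small
pressure that oscillates rapidly in $m$, and that is switched off on a Cantor
set of times of positive measure, makes almost all trajectories in a given range
of labels rough. In the plane this stress is not determined by its load. But if
we roll the plane into a convex cylinder, with the time axis as the curved
direction, then the normal load equals the curvature times the density of the
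gas. The load now prescribes the density, and with it the whole flow. This is
still true if the curvature vanishes to infinite order on the Cantor set, and in
this way the load can be made smooth.

Several ingredients are classical. We certify optimality by a virtual
displacement, as in \cite{Michell}. Ours unbends a convex curve and is a
superposition of hinge openings, as in Cauchy's arm lemma; the duality between
expansive motions and stresses is familiar from \cite{CDR}. It is also well
known in membrane theory that the normal load on a cylinder determines the hoop
stress. The sharpness statement in Proposition~\ref{P:SHARP} is a simple
consequence of Smirnov's theorem \cite{Smirnov}, in the spirit of
\cite{AlbertiMarchese}.


\section{The Main Result}
\label{S:TMR}

Let $\S^d$ be the space of symmetric $d\times d$ matrices, with inner product
$\langle A,B\rangle := \TRACE(AB)$ and identity $\ONE$, and let $\S^d_+$ be the
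cone of positive semidefinite ones. For $A\in\S^d$ we write $|A|$ for the sum of
the absolute values of the eigenvalues. A {\em stress} is an element $\sigma$ of
the space $\M(\R^d;\S^d)$ of finite $\S^d$-valued Borel measures, and $|\sigma|$
is its total variation measure with respect to this norm. We write $\D$ for the
smooth functions with compact support, $\|\cdot\|_{\C^k}$ for the largest
$\sup$-norm of a partial derivative of order at most $k$, and $e(u)$ for the
symmetric part of $Du$.

If $\DIV\sigma=\F\in\D(\R^d;\R^d)$, then a cutoff at infinity gives
\begin{equation}
\label{E:TEST}
  \int_{\R^d} \langle e(u),\sigma(dx)\rangle = -\int_{\R^d} u\cdot\F \,dx
\end{equation}
for all $u\in\C^1(\R^d;\R^d)$ with bounded derivative. We say that $\F$ is in
the {\em polar cone} if $\int u\cdot\F\,dx\LS 0$ for all monotone
$u\in\C^1(\R^d;\R^d)$. Then \eqref{E:CW} has a solution in $\M(\R^d;\S^d_+)$, by
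Theorem~2.1 of \cite{CavallettiWestdickenberg}. The choice $u(x)=x$ in
\eqref{E:TEST} shows that all stresses with divergence $\F$ have the same total
trace. For a load in the polar cone, such a stress therefore minimizes
\eqref{E:MICHELL} if and only if it takes values in $\S^d_+$.

A {\em curve} is a Lipschitz map $\gamma\colon[0,\ell]\longrightarrow\R^d$ with
$|\dot\gamma|=1$ a.e. A {\em truss} consists of a $\sigma$-finite measure space
$(\Lambda,\pi)$, a family of curves $\gamma_\lambda$ of length $\ell_\lambda$,
and real tensions $T_\lambda(s)$, all jointly measurable, such that the {\em
volume}
$$
  \int_\Lambda\int_0^{\ell_\lambda} |T_\lambda(s)| \,ds\,\pi(d\lambda)
$$
is finite. Its stress $\sigma$ is defined by
\begin{equation}
\label{E:TRUSS}
  \int_{\R^d} \langle P,\sigma(dx)\rangle
    = \int_\Lambda\int_0^{\ell_\lambda} T_\lambda\,
      \big\langle P(\gamma_\lambda),
        \dot\gamma_\lambda\otimes\dot\gamma_\lambda \big\rangle
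      \,ds\,\pi(d\lambda)
\end{equation}
for all bounded Borel maps $P\colon\R^d\longrightarrow\S^d$. The truss {\em
carries} $\F$ if $\DIV\sigma=\F$. Its volume is then at least $\VAL(\F)$, and we
call it {\em optimal} if equality holds. The trusses of \cite{BGS} have
$\C^{1,1}$ curves and constant tension on each curve.

A {\em modulus} is a continuous, increasing, concave function $\omega$ on
$[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Note that $\omega(h)\GS h$
for $h\LS 1$, and $\omega(Ch)\LS C\omega(h)$ for $C\GS 1$. A curve is {\em
$\omega$-regular} if for a.e.\ $s_0$ there is a constant $C(s_0)$ with
\begin{equation}
\label{E:REG}
  |\dot\gamma(s)-\dot\gamma(s_0)| \LS C(s_0)\,\omega(|s-s_0|)
  \quad\text{for a.e.\ $s$.}
\end{equation}
Functions of bounded variation are differentiable a.e. Hence all curves of
finite total curvature, and in particular all $\C^{1,1}$ curves, are
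$\omega$-regular for every $\omega$. A continuous unit vector field $\xi$ on a
compact set $Z\subset\R^d$ is {\em $\omega$-rough} if
$$
  \big\{ s \colon \gamma(s)\in Z,\ \dot\gamma(s)=\pm\xi(\gamma(s)) \big\}
$$
is a null set for every $\omega$-regular curve $\gamma$.

\begin{theorem}[Rough Optimal Stresses]
\label{T:MAIN}
Let $d\GS 3$, let $\omega$ be a modulus, and let $0<\EPS<1$. There exist a
compact set $Z\subset\R^d$, an $\omega$-rough field $\xi$ on $Z$, and two loads
$\F_0,\F_1\in\D(\R^d;\R^d)$ with the following properties.
\begin{enumerate}
\item For $i=0,1$, problem \eqref{E:MICHELL} for $\F_i$ has a minimizer
$\sigma_i$ with a continuous, compactly supported density. If
$\omega(h)=h^\alpha$ with $0<\alpha\LS 1$, then this density is H\"older
continuous of every order $\beta<\alpha$.
\item For $i=0,1$, every minimizer $\sigma$ for $\F_i$ satisfies
\begin{equation}
\label{E:ONZ}
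  \sigma = \xi\otimes\xi\,|\sigma| \quad\text{on $Z$,}
  \qquad
  |\sigma|(Z) \GS (1-\EPS)\VAL(\F_i) > 0.
\end{equation}
\item The load $\F_0$ is in the polar cone, and $\sigma_0$ is its only
minimizer. Equivalently, $\sigma_0$ is the only $\MU\in\M(\R^d;\S^d_+)$ with
$\DIV\MU=\F_0$.
\item The load $\F_1$ vanishes in a neighborhood of $Z$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Nonexistence]
\label{C:NONE}
Neither $\F_0$ nor $\F_1$ is carried by an optimal truss of $\omega$-regular
curves. In particular, no truss of $\omega$-regular curves with nonnegative
tensions carries $\F_0$. For $d\GS 3$, the loads that share these two properties
of $\F_0$ are dense in the intersection of the polar cone with $\D(\R^d;\R^d)$.
\end{corollary}

For our two loads, one can check directly that straight bars come arbitrarily
close to the volume $\VAL(\F_i)$. Freeze the continuous density of $\sigma_i$ by
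a fine partition of unity, diagonalize the frozen matrices, and expand the small
remainder in a fixed basis of rank-one matrices. This writes $\sigma_i$ as a
finite sum of terms $\varphi_k\,n_k\otimes n_k$, with constant unit vectors
$n_k$ and continuous functions $\varphi_k$ such that $\sum_k\int|\varphi_k|\,dx$
is close to $\VAL(\F_i)$. Slicing $\varphi_k$ along its level sets turns each
term into a superposition of segments with tension $\pm1$. So the infimum over
trusses of $\C^{1,1}$ curves equals $\VAL(\F_i)$, and it is not attained.

The theorem also has a consequence for ordinary trusses. A {\em finite truss}
consists of finitely many polygonal curves $\gamma_k$ with constant tensions
$T_k$. Its {\em bending} in an open set $U$ is $\sum_k|T_k|\,b_k$, where $b_k$
is the number of endpoints of $\gamma_k$ in $U$ plus the sum of its turning
angles in $U$.

\begin{corollary}
\label{C:FINITE}
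Let $i\in\{0,1\}$ and let $U\supset Z$ be open. Consider a sequence of finite
trusses whose loads converge to $\F_i$ in the sense of distributions and whose
volumes converge to $\VAL(\F_i)$. Then their bending in $U$ tends to infinity.
\end{corollary}

This holds however the bars are grouped into polygonal curves, and for $i=1$ we
can take $U$ disjoint from the support of the load.

Finally, the regularity in Theorem~\ref{T:MAIN} is sharp in two respects. The
next result shows that $\F_0$ is carried by a truss under tension if no modulus
is imposed on the curves, and that $\sigma_0$ cannot be H\"older continuous of
order $\beta=\alpha$.

\begin{proposition}
\label{P:SHARP}
Every $\MU\in\M(\R^d;\S^d_+)$ whose divergence is a finite measure is the stress
of a truss with nonnegative (variable) tensions. If $\MU$ has a density whose
modulus of continuity is bounded by a multiple of $\omega$, then the curves can
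be chosen $\omega$-regular.
\end{proposition}


\subsection{A Rough Gas Flow}
\label{SS:GAS}

We describe the gas by a potential $Q(t,m)$. The particle with label $m$ has
position $m-\partial_mQ$ and velocity $-\partial_t\partial_mQ$, and the pressure
is $\partial_t^2Q$. Fix a modulus $\omega$ and $0<\EPS\LS 1/4$. Let
$I:=(-\EPS,1+\EPS)$, and choose $\chi\in\D(I)$ with $0\LS\chi\LS 1$ and $\chi=1$
in a neighborhood of $[0,1]$.

\begin{proposition}
\label{P:GAS}
There exist compact sets $K,K'\subset[0,1]$ of measure at least $1-\EPS$, with
$K$ nowhere dense, a smooth function $\psi\GS 0$ whose zero set is $K$, and a
function $Q\in\C^2(I\times\R)$ with $\|Q\|_{\C^2}\LS\EPS$, such that the
following holds.
\begin{enumerate}
\item $Q$ is smooth on $(I\setminus K)\times\R$ and vanishes for
$m\notin\SPT\chi$. If $\omega(h)=h^\alpha$, then $Q\in\C^{2,\beta}$ for all
$\beta<\alpha$.
\item We have $|\partial_tQ|\LS\chi(m)$ and $\partial_t^2Q\GS\psi(t)\chi(m)$.
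For $t\in K$ we have $\partial_t^2Q=0$.
\item Let $V:=-\partial_t\partial_mQ$. Assume that $s\mapsto(t(s),m(s))$ is
defined near $s_0$ and differentiable at $s_0$, with
$$
  (t_0,m_0) := (t(s_0),m(s_0)) \in K\times K',
  \quad \dot t(s_0)\neq 0,
  \quad \dot m(s_0)=0.
$$
If the measurable set $S\subset\R$ has density one at $s_0$, then
$$
  \limsup_{S\ni s\rightarrow s_0}
    \frac{|V(t(s),m(s))-V(t_0,m_0)|}{\omega(|s-s_0|)} = \infty.
$$
\end{enumerate}
\end{proposition}

\begin{proof}
We will take $Q:=\chi(m)\sum_{j\GS 0}W_j$. Fix $0<\EPS'\LS\EPS$ so small that
$\|W\|_{\C^2}\LS\EPS'$ implies $\|\chi W\|_{\C^2}\LS\EPS$.
\medskip

{\bf Step~1.} For $j\GS 1$ let $\eta_j:=2^{-j-2}\EPS$ and consider the two {\em
plateaus}
$$
  P_j^+ := [\eta_j,\tfrac12-\eta_j],
  \qquad
  P_j^- := [\tfrac12+\eta_j,1-\eta_j].
$$
Choose $B_j\in\D((0,1))$ with $|B_j'|\LS 1$ and $B_j'=\pm1$ in a neighborhood of
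$P_j^\pm$. Then choose $D_j\in\D((0,1))$ with $D_j\GS|B_j''|$ and $D_j=0$ on
both plateaus.

Let $K_0:=[0,1]$, and suppose that $K_{j-1}$ is a finite union of disjoint
closed intervals of equal length. We cut these into {\em cells} of a common
length $L_j$, which can be taken as small as we like. We transplant $P_j^\pm$,
$B_j$, and $D_j$ to each cell by the increasing affine bijection from $[0,1]$.
Let $K_j$ be the union of all transplanted plateaus, and let $B_j^*,D_j^*$ be
the transplanted functions, extended by zero outside $K_{j-1}$. For an amplitude
$\delta_j>0$ we define
$$
  W_j(t,m) := \delta_j\bigg( L_j^2B_j^*(t)\cos(m/L_j)
    + \int_0^t (t-t')D_j^*(t')\,dt' \bigg).
$$
This function is smooth and satisfies $\partial_t^2W_j\GS 0$, with equality for
$t\in K_j$. There is a constant $A_j\GS 1$, depending only on $B_j$ and $D_j$,
such that on $I\times\R$
\begin{equation}
\label{E:WJ}
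  \|W_j\|_{\C^2} \LS A_j\delta_j,
  \qquad
  \|W_j\|_{\C^3} \LS A_j\delta_j/L_j.
\end{equation}

We choose the parameters inductively, starting from $\delta_0:=1$. Put
\begin{equation}
\label{E:DELTA}
  N_j := j\bigg( 1+\sum_{1\LS k<j}A_k\delta_k/L_k \bigg),
  \qquad
  \delta_j := N_j\,\omega(L_j).
\end{equation}
Since $N_j$ and $A_j$ do not depend on $L_j$, we can take $L_j\LS 2^{-j}$ so
small that
\begin{equation}
\label{E:SMALL}
  A_j\delta_j \LS 2^{-j-1}\EPS',
  \qquad
  \delta_j \LS 2^{-j}\delta_{j-1},
  \qquad
  A_jN_j \LS \log(1/L_j).
\end{equation}
The set $K:=\bigcap_jK_j$ is compact and nowhere dense, with measure
$\prod_j(1-4\eta_j)\GS 1-\EPS$. Choose a smooth $\psi\GS 0$ with zero set $K$,
so small that $W_0(t):=\int_0^t(t-t')\psi(t')\,dt'$ satisfies
$\|W_0\|_{\C^2}\LS\EPS'/2$ on $I$.
\medskip

{\bf Step~2.} By \eqref{E:WJ} and \eqref{E:SMALL}, the series $\sum_jW_j$
converges in $\C^2$ and has norm at most $\EPS'$. This gives
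$\|Q\|_{\C^2}\LS\EPS$ and property (2). A compact interval in $I\setminus K$ is
disjoint from $K_{j-1}$ for all large $j$. On this interval the corresponding
$W_j$ are affine functions of $t$ alone, and so is their sum. Hence $Q$ is
smooth for $t\notin K$. If $\omega(h)=h^\alpha$, then interpolation in
\eqref{E:WJ} gives
$$
  \|W_j\|_{\C^{2,\beta}}
    \LS CA_j\delta_jL_j^{-\beta}
    \LS CL_j^{\alpha-\beta}\log(1/L_j),
$$
which is summable for $\beta<\alpha$. This proves (1).
\medskip

{\bf Step~3.} Let $N$ be the set of all $m\in[0,1]$ with
$\sin(m/L_j)\rightarrow 0$. The integrals $\int_N\sin^2(m/L_j)\,dm$ tend to zero
by dominated convergence, and to half the measure of $N$ by the Riemann-Lebesgue
lemma. So $N$ is a null set, and we can choose a compact set
$K'\subset[0,1]\setminus N$ of measure at least $1-\EPS$.

For $m$ in a neighborhood of $[0,1]$ we have
$$
  V = \sum_{j\GS 1}V_j,
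  \qquad
  V_j(t,m) := \delta_jL_j(B_j^*)'(t)\sin(m/L_j).
$$
Note that $|V_j|\LS\delta_j$, and that $V_j=\pm\delta_j\sin(m/L_j)$ on the two
plateaus of a cell of generation $j$.

Now consider the situation in (3). The point $t_0$ lies in one plateau of a cell
of generation $j$. The other plateau of this cell has length at least $L_j/4$
and is contained in $[t_0-L_j,t_0+L_j]$. Since $\dot t(s_0)\neq 0$, there is a
constant $C\GS 1$ such that, for large $j$, the map $t(\cdot)$ sends a
subinterval of $[s_0-CL_j,s_0+CL_j]$ of length $L_j/C$ into the other plateau.
By the density assumption, this subinterval contains a point $s_j\in S$ if $j$
is large. Write $(t_j,m_j):=(t(s_j),m(s_j))$. From $\dot m(s_0)=0$ we get
$m_j-m_0=o(L_j)$, hence
$$
  |V_j(t_j,m_j)-V_j(t_0,m_0)| = \delta_j\big( 2|\sin(m_0/L_j)|+o(1) \big).
$$
By \eqref{E:WJ} and \eqref{E:DELTA}, the terms $V_k$ with $k<j$ change in total
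by at most $2L_jN_j/j\LS 2\delta_j/j$. By \eqref{E:SMALL}, those with $k>j$
change by at most $2\sum_{k>j}\delta_k\LS 2^{1-j}\delta_j$. On the other hand,
we have $\omega(|s_j-s_0|)\LS C\omega(L_j)\LS C\delta_j/j$. Therefore
$$
  \frac{|V(t_j,m_j)-V(t_0,m_0)|}{\omega(|s_j-s_0|)}
    \GS \frac{j}{C}\big( 2|\sin(m_0/L_j)|-o(1) \big).
$$
The right-hand side is unbounded from above because $m_0\notin N$.
\end{proof}


\subsection{Unbending a Convex Curve}
\label{SS:UNBEND}

Let $\kappa\in\D(\R)$ be nonnegative with $\int\kappa\,dt\LS 1$. We define
$$
  \theta(t) := \int_{-\infty}^t\kappa\,dt',
  \quad
  \tau := (\cos\theta,\sin\theta),
  \quad
  \nu := (\sin\theta,-\cos\theta),
  \quad
  \Gamma(t) := \int_0^t\tau\,dt',
$$
so that $\tau'=-\kappa\nu$ and $\nu'=\kappa\tau$. The curve $\Gamma$ is the
graph of a convex function. Its closed epigraph $E$ has the outer normal $\nu$,
and $(t,r)\mapsto\Gamma(t)+r\nu(t)$ is a diffeomorphism from
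$\R\times(0,\infty)$ onto $\R^2\setminus E$. On the open set
$\Omega:=(\R^2\setminus E)\times\R^{d-2}$ we use the coordinates
$$
  x = \big( \Gamma(t)+r\nu(t),\,z,\,y \big),
  \qquad z\in\R,\quad y\in\R^{d-3}.
$$
The variable $y$ is absent if $d=3$. We regard $\tau,\nu$ as vectors in $\R^d$
and write $\EZ$ for the unit vector in the $z$-direction. The volume element is
$dx=g\,dt\,dr\,dz\,dy$, where
$$
  g := 1+r\kappa(t).
$$

We are interested in stresses that on $\Omega$ have the form
\begin{equation}
\label{E:FORM}
\begin{gathered}
  \sigma = a\,\tau\otimes\tau + b\,(\tau\otimes\EZ+\EZ\otimes\tau)
    + c\,\EZ\otimes\EZ - q\,\nu\otimes\nu,
\\
  \begin{pmatrix} a & b \\ b & c \end{pmatrix} \GS 0,
  \qquad q\GS 0.
\end{gathered}
\end{equation}
They consist of cylindrical membranes under tension and normal bars under
compression. For such a stress, $g\DIV\sigma$ equals $\partial_t(\sigma\tau) +
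\partial_r(g\sigma\nu) + g\,\partial_z(\sigma\EZ)$, that is,
\begin{equation}
\label{E:DIV}
  g\DIV\sigma = (\partial_ta+g\,\partial_zb)\,\tau
    + (\partial_tb+g\,\partial_zc)\,\EZ
    - \big( \kappa a+\partial_r(gq) \big)\,\nu.
\end{equation}
If $\sigma$ is only a measure, then $ga,gb,gc,gq$ denote the push-forwards of
its components to the coordinate space. These are finite measures, and
\eqref{E:DIV} holds in the sense of distributions.

\begin{proposition}
\label{P:CAL}
Assume that a stress of the form \eqref{E:FORM} has compact support in $\Omega$
and divergence $\F\in\D(\R^d;\R^d)$. Then it minimizes \eqref{E:MICHELL}, and
every other minimizer has the form \eqref{E:FORM} on $\Omega$.
\end{proposition}

\begin{proof}
{\bf Step~1.} We construct a Lipschitz map $w\colon\R^2\longrightarrow\R^2$ with
$0\LS e(w)\LS\ONE$ a.e., which is smooth and satisfies $e(w)=\nu\otimes\nu$
outside $E$. For $r\GS 0$ let
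$$
  w\big( \Gamma(t)+r\nu(t) \big)
    := r(\nu-\theta\tau)(t) + \int_{-\infty}^t\theta\nu\,dt'.
$$
Then $\partial_rw=\nu-\theta\tau$ and $\partial_tw=g\theta\nu$. Thus
$Dw\,\nu=\nu-\theta\tau$ and $Dw\,\tau=\theta\nu$, which shows that $Dw$ is
bounded and $e(w)=\nu\otimes\nu$. Let $J$ be the rotation by $\pi/2$. Since
$\nu=-J\tau$, Fubini's theorem gives the boundary values
\begin{equation}
\label{E:BDRY}
  w(\Gamma(t)) = -\int_{-\infty}^t\kappa(t')\,J\big(\Gamma(t)-\Gamma(t')\big)\,dt'.
\end{equation}

To extend $w$ into $E$, we define for $x\in\R^2$ with polar angle
$\vartheta\in[0,\pi+1]$
$$
  h(x) := -\phi(\vartheta)Jx,
  \qquad
  \phi(\vartheta) := \min\{1,\max\{0,2-\vartheta\}\}.
$$
This map has a bounded derivative, and $e(h)=-\phi'(\vartheta)\,Jx\otimes
Jx/|x|^2$ lies between $0$ and $\ONE$. The convex set $E-\Gamma(t')$ is
contained in the half-plane of polar angles
$[\theta(t'),\theta(t')+\pi]\subset[0,\pi+1]$. We may therefore put
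$$
  w(x) := \int_\R\kappa(t')\,h(x-\Gamma(t'))\,dt'
  \quad\text{for $x\in E$.}
$$
This map is Lipschitz, and $0\LS e(w)\LS\ONE$ because $\int\kappa\,dt\LS 1$. The
chord $\Gamma(t)-\Gamma(t')$ has its polar angle in $[0,1]$ if $t'<t$, and in
$[\pi,\pi+1]$ if $t'>t$. Hence the boundary values agree with \eqref{E:BDRY}.
\medskip

{\bf Step~2.} For $x=(x',z,y)$ with $x'\in\R^2$ let $u(x):=(x'-2w(x'),z,0)$.
Then $u$ is Lipschitz with $-\ONE\LS e(u)\LS\ONE$ a.e., and
$$
  e(u) = \tau\otimes\tau+\EZ\otimes\EZ-\nu\otimes\nu
  \quad\text{on $\Omega$.}
$$
Let $\sigma$ be any stress with divergence $\F$. We apply \eqref{E:TEST} to
mollifications of $u$, whose deformation tensors obey the same bounds and
converge pointwise on $\Omega$. We get
$$
  -\int_{\R^d}u\cdot\F\,dx
    \LS \int_\Omega\langle e(u),\sigma(dx)\rangle + |\sigma|(\R^d\setminus\Omega)
    \LS |\sigma|(\R^d).
$$
For the given stress both inequalities are equalities, so it is a minimizer.
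Equality must then hold for every minimizer $\sigma$. Its density
$A=d\sigma/d|\sigma|$ thus satisfies $\langle e(u),A\rangle=|A|$ for
$|\sigma|$-a.e.\ point of $\Omega$. The eigenvectors of $A$ with positive
eigenvalue must then lie in the span of $\tau$ and $\EZ$, and those with
negative eigenvalue must be parallel to $\nu$. This is \eqref{E:FORM}.
\end{proof}


\subsection{Proof of Theorem~\ref{T:MAIN}}
\label{SS:POT}

It suffices to prove the theorem for small $\EPS$, with $1-C\EPS$ in place of
$1-\EPS$ in \eqref{E:ONZ} and $C$ an absolute constant. Let $K,K',\psi,Q,V$ be
given by Proposition~\ref{P:GAS}.
\medskip

{\bf Step~1.} We first pass to Eulerian variables and choose the curvature. Let
$X(t,m):=m-\partial_mQ(t,m)$. Since $|\partial_mX-1|\LS\EPS$, the map
$(t,m)\mapsto(t,X(t,m))$ is a bi-Lipschitz $\C^1$ diffeomorphism of $I\times\R$.
It is smooth for $t\notin K$ and equals the identity for $m\notin\SPT\chi$.
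Choose $\bar\RHO\in\D(I)$ with $0\LS\bar\RHO\LS 1$ and $\bar\RHO=1$ on
$\SPT\chi$, and define the density and the velocity by
$$
  \RHO(t,X(t,m)) := \bar\RHO(m)/\partial_mX(t,m),
  \qquad
  v(t,X(t,m)) := V(t,m) = \partial_tX(t,m).
$$
Both are continuous, smooth for $t\notin K$, and vanish for $z\notin I$.

There exists a nonnegative $\kappa\in\D(\R)$ with
\begin{equation}
\label{E:KAPPA}
  \{\kappa>0\} = I\setminus K,
  \qquad
  \|\kappa\|_{\C^1}\LS\EPS,
  \qquad
  4|\kappa'|\LS\psi,
  \qquad
  \kappa\RHO\in\C^\infty.
\end{equation}
Indeed, take nonnegative $\kappa_n\in\D(I\setminus K)$, $n\GS 1$, whose
positivity sets cover $I\setminus K$. Each product $\kappa_n\RHO$ is smooth with
compact support. After multiplying $\kappa_n$ by a small positive constant, we
may assume that the $\C^n$-norms of $\kappa_n$ and $\kappa_n\RHO$ are at most
$2^{-n}\EPS$, and that $4|\kappa_n'|\LS 2^{-n}\psi$. Then
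$\kappa:=\sum_n\kappa_n$ satisfies \eqref{E:KAPPA} and $\int\kappa\,dt\LS 1$. We
use the coordinates of Section~\ref{SS:UNBEND} for this $\kappa$. Note that
$\kappa=\kappa'=0$ and $g=1$ for $t\in K$.

For $0<r\LS 4$ let $H:=\partial_tQ/g$, and define the pressure by
$$
  p(t,r,X(t,m)) := \partial_tH
    = \big( g\,\partial_t^2Q-r\kappa'\,\partial_tQ \big)/g^2.
$$
Proposition~\ref{P:GAS} and \eqref{E:KAPPA} show that $0\LS p\LS 2\EPS$, and
that $p=0$ if $t\in K$ or $z\notin I$. For each $r$ we have, in the sense of
distributions on $I\times\R$,
\begin{equation}
\label{E:EULER}
  \partial_t\RHO+\partial_z(\RHO v) = 0,
  \qquad
  \partial_t(\RHO v/g)+\partial_z(\RHO v^2/g+p) = 0.
\end{equation}
To see this, let $\varphi\in\D(I\times\R)$ and
$\hat\varphi(t,m):=\varphi(t,X(t,m))$. Since $\bar\RHO V/g=V/g=-\partial_mH$,
the substitution $z=X(t,m)$ turns the weak forms of the two equations into
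$$
  \iint\bar\RHO(m)\,\partial_t\hat\varphi\,dm\,dt = 0,
  \qquad
  \iint\big( \partial_tH\,\partial_m\hat\varphi
    -\partial_mH\,\partial_t\hat\varphi \big)\,dm\,dt = 0.
$$
Both hold because $H$ and $\hat\varphi$ are $\C^1$ and $\hat\varphi$ has compact
support.
\medskip

{\bf Step~2.} We now define the stresses and the loads. Let $f(r,y)\GS 0$ be
smooth with integral one and with compact support in $\{3<r<4,\ |y|<1\}$. Let
$\zeta\in\D(I)$ be a function of $t$ with $0\LS\zeta\LS 1$ and $\zeta=1$ near
$[0,1]$. For $i=0,1$ let $\sigma_i$ be the stress \eqref{E:FORM} with components
\begin{gather*}
  a_i := f\zeta\RHO,
  \qquad
  b_i := f\zeta\RHO v/g,
  \qquad
  c_i := f\zeta\big( \RHO v^2/g^2+p/g \big),
\\
  q_i := \frac{\kappa\zeta\RHO}{g}\int_r^{r+2i}f(r',y)\,dr',
\end{gather*}
extended by zero. The sign conditions in \eqref{E:FORM} hold because $p\GS 0$.
The support of $\sigma_i$ is a compact subset of $\{t\in I,\ 1\LS r\LS 4\}$, and
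the density has the regularity claimed in (1), by Proposition~\ref{P:GAS}. From
\eqref{E:DIV} and \eqref{E:EULER} we find that $\F_i:=\DIV\sigma_i$ is given by
\begin{equation}
\label{E:LOAD}
  g\F_i = f(r,y)\,\zeta'\RHO\,\big( \tau+(v/g)\EZ \big)
    - f(r+2i,y)\,\zeta\kappa\RHO\,\nu.
\end{equation}
This field is smooth, because $\zeta'$ vanishes near $K$ and $\kappa\RHO$ is
smooth. By Proposition~\ref{P:CAL}, the stress $\sigma_i$ is a minimizer for
$\F_i$. This proves (1). Since $q_0=0$, the stress $\sigma_0$ takes values in
$\S^d_+$. As it has compact support, $\F_0$ is in the polar cone.

We define
$$
  Z := \big\{ t\in K,\ 3\LS r\LS 4,\ z\in X(t,K'),\ |y|\LS 1 \big\},
  \qquad
  \xi := \frac{\tau+v\EZ}{\sqrt{1+v^2}}.
$$
Statement (4) can be read off from \eqref{E:LOAD}. For $t\in K$ we have $g=1$
and $p=q_i=0$, so $\sigma_i=\xi\otimes\xi\,|\sigma_i|$ on $Z$. Using
$\RHO\,dz=\bar\RHO\,dm$ and the bounds $|v|,\kappa\LS\EPS$ and $p\LS 2\EPS$, we
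obtain
\begin{equation}
\label{E:MASS}
\begin{gathered}
  |\sigma_i|(Z) \GS \int_Za_i\,dx \GS (1-\EPS)^2,
\\
  \VAL(\F_i) = \int_\Omega(a_i+c_i+q_i)\,dx \LS 1+C\EPS.
\end{gathered}
\end{equation}

{\bf Step~3.} We show that $\xi$ is $\omega$-rough. Let $\gamma$ be
$\omega$-regular, and let $S$ be the set of all $s$ at which $\gamma$ is
differentiable with $\gamma(s)\in Z$ and $\dot\gamma(s)=\pm\xi(\gamma(s))$.
Suppose that $S$ has positive measure. Then it contains a density point $s_0$
for which \eqref{E:REG} holds. After removing a null set from $S$, the
inequality in \eqref{E:REG} holds for all $s\in S$.

For $s$ near $s_0$ let $t(s),z(s)$ be the coordinates of $\gamma(s)$, and define
$m(s)$ by $z(s)=X(t(s),m(s))$. These functions are Lipschitz, and they are
differentiable at $s_0$. There we have $g=1$, hence $\dot t=\dot\gamma\cdot\tau
\neq 0$ and $\dot z=v\dot t$. Comparison with $\dot z=v\dot t+\partial_mX\,\dot
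m$ gives $\dot m(s_0)=0$. For $s\in S$ near $s_0$ we have
$$
  V(t(s),m(s)) = \frac{\dot\gamma(s)\cdot\EZ}{\dot\gamma(s)\cdot\tau(t(s))},
$$
with a denominator of absolute value at least $1/2$. By \eqref{E:REG}, this
differs from the value at $s_0$ by at most a constant times $\omega(|s-s_0|)$,
in contradiction to Proposition~\ref{P:GAS}(3).
\medskip

{\bf Step~4.} It remains to study the other minimizers. We will use three
elementary facts about finite signed measures in the variables $(t,r,z,y)$, or
in some of them.
\begin{enumerate}
\item[(a)] If the derivative of such a measure with respect to one variable
vanishes, and this variable ranges over an unbounded interval, then the measure
is zero. Indeed, it is a product with Lebesgue measure in that variable.
\item[(b)] An equation between measures and their derivatives that contains no
$t$-derivative remains true when all measures are restricted to $\{t\in K\}$.
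To see this, multiply by smooth functions of $t$ that converge boundedly to the
indicator function of $K$.
\item[(c)] If $\partial_t\mu_1+\partial_z\mu_2=0$ and $\mu_1$ vanishes on
$\{t\in I\setminus K\}$, then $\mu_1$ and $\mu_2$ vanish on $\{t\in I\}$.
Indeed, pairing $\mu_1$ with a test function in the variables other than $t$
gives a distribution in $t$ whose derivative is a measure, hence a function of
bounded variation. It vanishes on the open dense subset $I\setminus K$ of $I$,
so all its one-sided limits in $I$ are zero. Thus $\mu_1=0$ on $\{t\in I\}$, and
(a) applies to $\mu_2$.
\end{enumerate}

Let $\sigma$ be a minimizer for $\F_i$. By Proposition~\ref{P:CAL} it has the
form \eqref{E:FORM} on $\Omega$. The differences $\tilde a:=a-a_i$, \ldots,
$\tilde q:=q-q_i$ satisfy
\begin{align}
  \partial_t\tilde a+\partial_z(g\tilde b) &= 0,
\label{E:ONE}\\
  \partial_t\tilde b+\partial_z(g\tilde c) &= 0,
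\label{E:TWO}\\
  \kappa\tilde a+\partial_r(g\tilde q) &= 0.
\label{E:THREE}
\end{align}
All measures here are finite, so we may integrate out variables. We write
$\int\cdots dz$ and $\int\cdots dr$ for the corresponding marginals.

Integrating \eqref{E:ONE} in $z$ and using (a), we get
\begin{equation}
\label{E:MARG}
  \int\tilde a\,dz = 0.
\end{equation}
Since $a\GS 0$, it follows that $a$ is concentrated on $\{3\LS r\LS 4\}$. The
same is then true of $b$, by semidefiniteness, and of $c$, by \eqref{E:TWO} and
(a). We define
$$
  \bar a := \int\tilde a\,dr,
  \qquad
  \bar b := \int g\tilde b\,dr,
  \qquad
  \bar c := \int g^2\tilde c\,dr.
$$
Let $\varphi(r)$ be smooth and nondecreasing, with $\varphi=0$ near $r=0$ and
$\varphi=1$ for $r\GS 1/2$. We multiply \eqref{E:THREE} by $\varphi$ and
integrate in $r$. This gives
$$
  \kappa\bar a = \int\varphi'(r)\,g\tilde q\,dr \GS 0,
$$
because $\tilde q=q\GS 0$ for $r<1$. But $\kappa\bar a$ has total mass zero, by
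\eqref{E:MARG}. Hence $\kappa\bar a=0$. Since $\partial_t\bar a+\partial_z\bar
b=0$, we conclude from (c) that $\bar a=\bar b=0$ on $\{t\in I\}$. Next we
multiply \eqref{E:TWO} by $g$ and integrate in $r$ to obtain
$$
  \partial_z\bar c = \kappa'\int r\tilde b\,dr
  \quad\text{on $\{t\in I\}$.}
$$
As $\kappa'=0$ on $K$, facts (b) and (a) show that $\bar c=0$ on $\{t\in K\}$.
Applied to \eqref{E:THREE}, they also show that $\tilde q=0$, and thus $q=0$, on
$\{t\in K\}$.

We have proved that on $\{t\in K\}$ the measures $a,b,c$ have the same
$r$-integrals as $a_i,b_i,c_i$. Since $v$ does not depend on $r$, the
nonnegative measure $v^2a-2vb+c$ gives this set the same mass as
$v^2a_i-2vb_i+c_i$ does, namely zero. By semidefiniteness, it follows that
$b=va$ and $c=v^2a$ on $\{t\in K\}$. Therefore
$\sigma=\xi\otimes\xi\,|\sigma|$ on $Z$. The equality of the $r$-integrals also
gives $|\sigma|(Z)=|\sigma_i|(Z)$. Together with \eqref{E:MASS}, this proves
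(2).
\medskip

{\bf Step~5.} Finally, let $i=0$. Then $\sigma$ takes values in $\S^d_+$, so
$q=0$ and \eqref{E:THREE} reduces to $\kappa\tilde a=0$. By \eqref{E:ONE} and
(c) we have $\tilde a=\tilde b=0$ on $\{t\in I\}$. By \eqref{E:TWO} and (a) we
have $\tilde c=0$ there as well. So $\sigma=\sigma_0$ on an open set that
contains the support of $\sigma_0$. Since the two minimizers have the same total
variation, $\sigma$ vanishes outside this set. This proves (3). \qed


\subsection{Superpositions of Curves}
\label{SS:SOC}

Both corollaries rest on the fact that the curves of a truss without
cancellation must follow a rank-one stress.

\begin{lemma}
\label{L:FOLLOW}
Let $\xi$ be $\omega$-rough on $Z$. Assume that a truss of $\omega$-regular
curves has stress $\sigma$ and volume $|\sigma|(\R^d)$, and that
$\sigma=\xi\otimes\xi\,|\sigma|$ on $Z$. Then $|\sigma|(Z)=0$.
\end{lemma}

\begin{proof}
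Choose a Borel map $P$ with $-\ONE\LS P\LS\ONE$, with $\langle
P,d\sigma/d|\sigma|\rangle=1$ for $|\sigma|$-a.e.\ point, and with
$P=\xi\otimes\xi$ on $Z$. For this $P$, the left-hand side of \eqref{E:TRUSS}
equals the volume. Hence $|\langle
P(\gamma_\lambda),\dot\gamma_\lambda\otimes\dot\gamma_\lambda\rangle|=1$ for
a.e.\ $(\lambda,s)$ with $T_\lambda(s)\neq 0$. If $\gamma_\lambda(s)\in Z$, this
means that $\dot\gamma_\lambda=\pm\xi(\gamma_\lambda)$. By roughness,
$T_\lambda(s)=0$ for a.e.\ $(\lambda,s)$ with $\gamma_\lambda(s)\in Z$. So
$\sigma$ vanishes on $Z$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:NONE}]
The stress $\sigma$ of an optimal truss is a minimizer, and the volume equals
$|\sigma|(\R^d)$. If the curves were $\omega$-regular, then Lemma~\ref{L:FOLLOW}
would contradict \eqref{E:ONZ}. The volume of a truss with nonnegative tensions
is the total trace of its stress, so such a truss is automatically optimal.

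Now let $\F\in\D(\R^d;\R^d)$ be in the polar cone. After translating $\sigma_0$,
$\F_0$, and $(Z,\xi)$ in the direction $\EZ$, we can find a smooth nondecreasing
function $\varphi(z)$ with values in $[0,1]$ that vanishes near $\SPT\F$ and
equals one near $Z\cup\SPT\sigma_0$. Let $\delta>0$. The load $\F+\delta\F_0$ is
in the polar cone, so each of its minimizers $\sigma$ takes values in $\S^d_+$.
Since $\int\F_0\,dx=0$, the choice $u=\varphi\EZ$ in \eqref{E:TEST} gives
$\int\varphi'\langle\EZ\otimes\EZ,\sigma(dx)\rangle=0$, hence
$\varphi'\sigma\EZ=0$. Thus $\DIV(\varphi\sigma)=\delta\F_0$, and
$\varphi\sigma=\delta\sigma_0$ by uniqueness. In particular
$\sigma=\delta\sigma_0$ on $Z$, and the previous argument applies to
$\F+\delta\F_0$. Letting $\delta\rightarrow 0$, we obtain the density.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:FINITE}]
Suppose that the bending is bounded along a subsequence. Let $\sigma^n$ be the
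stresses, and let $\mu^n$ be the arclength measures of the trusses weighted by
$|T_k|$. We may assume that they converge weakly* to $\sigma$ and $\mu$. Then
$\DIV\sigma=\F_i$, $|\sigma|\LS\mu$, and $\mu(\R^d)\LS\VAL(\F_i)$. So $\sigma$
is a minimizer and $\mu=|\sigma|$.

Choose $\varphi\in\D(U)$ with $0\LS\varphi\LS 1$ and $\varphi=1$ on $Z$. For
each level $l\in(0,1)$ take the maximal arcs of $\gamma_k$ on which $\varphi>l$,
and cut them into the least possible number of pieces of length at most one.
Give the pieces the weight $|T_k|\,dl$ and the tension $\operatorname{sign}T_k$.
The resulting truss has stress $\varphi\sigma^n$ and volume
$\int\varphi\,d\mu^n$. Each arc starts at an endpoint of $\gamma_k$ in $U$ or at
a point where $\varphi=l$. By the coarea formula, the total weight of the pieces
is therefore at most the bending plus $(1+\sup|\nabla\varphi|)\,\mu^n(\R^d)$.

We parametrize the pieces with constant speed on $[0,1]$. This gives uniformly
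bounded measures $\pi^n$ on the compact space of pairs consisting of a sign and
a $1$-Lipschitz map $[0,1]\longrightarrow\SPT\varphi$, with the uniform
topology. Passing to a subsequence, we may assume that they converge weakly to
some $\pi$. Let $G_N$ be the set of pairs whose map has constant speed and a
derivative of total variation at most $N$. By Helly's theorem, $G_N$ is compact,
and on $G_N$ uniform convergence implies convergence of the derivatives in
$L^1$. The length of a curve, and the pairing of its stress with a test
function, are thus bounded functions that are continuous on each $G_N$. The
bound on the bending shows that the complement of $G_N$ has $\pi^n$-measure at
most $C/N$, and the same follows for $\pi$. We can therefore pass to the limit
in the integrals of these functions. Discarding constant maps, we find that
$\pi$ defines a truss of curves of finite total curvature, with stress
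$\varphi\sigma$ and volume $\int\varphi\,d|\sigma|$. Lemma~\ref{L:FOLLOW} gives
$|\sigma|(Z)=0$, in contradiction to \eqref{E:ONZ}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:SHARP}]
We use the following form of Smirnov's theorem; see Theorems~A and~C of
\cite{Smirnov}. If $Y$ is a finite vector measure whose divergence is a finite
measure, then $|Y|$ is a superposition of arclength measures of curves, along
which $\dot\gamma=(dY/d|Y|)(\gamma)$ a.e.

Write $\MU=A\mu$ with a nonnegative measure $\mu$ and an $\S^d_+$-valued Borel
map $A$. Let $G(x)$ be the inverse of $A(x)$ on its range and the identity on
its kernel. Then $G$ is positive definite and $A=AGA$. Fix a dense sequence of
unit vectors $n_k$. The convex cone generated by the matrices $n_k\otimes n_k$
is dense in $\S^d_+$, so it contains all positive definite matrices. Hence
$G=\sum_kw_k\,n_k\otimes n_k$ with $w_k(x)\GS 0$. The $w_k$ are Borel functions
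if at each point we use the first linearly independent finite subfamily, in some
fixed enumeration, whose cone contains $G(x)$. We obtain
$$
  \MU = \sum_kw_k\,(An_k)\otimes(An_k)\,\mu.
$$
We now apply Smirnov's theorem to each $Y_k:=\MU n_k$ and give its curves the
tension $w_k|An_k|$. Since $|Y_k|=|An_k|\mu$ and $\dot\gamma=An_k/|An_k|$, the
union of these families is a truss with stress $\MU$.

If $\MU$ has a continuous density, then we take $A$ to be this density and $\mu$
the Lebesgue measure. Along almost every curve of the $k$th family we have
$An_k\neq 0$ and $\dot\gamma=An_k/|An_k|$ at a.e.\ $s_0$. At such a point,
\eqref{E:REG} follows from the modulus of continuity of $A$.
\end{proof}


\end{document}
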